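\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\hh}{{\sf H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\be}{\mathbf{e}}\newcommand{\bu}{\mathbf{u}}
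\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}\newcommand{\bxi}{\boldsymbol{\xi}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\begin{document}

\title{The Large-Dimensional Limit of ESPRIT:\\ A Short Proof via an Explicit Subspace Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Yang, Mai, Ling, Liao and Qiu determined how the ESPRIT direction-of-arrival (DoA) estimator behaves when the numbers of sensors and snapshots grow proportionally. The estimates follow the eigenvalue angles of a deterministic matrix, and these generally differ from the true DoAs. Their proof combines multiple contour integrals with a combinatorial study of products of matrix entries along cycles. We give a short proof that uses neither. ESPRIT depends on the data only through the sample signal subspace, and we write down an explicit approximate basis of this subspace whose noise component is unitarily invariant. From random matrix theory (RMT) we need only the Mar\v{c}enko--Pastur law and the limiting norm of a Gaussian matrix. The proof requires no condition on the spacing of the DoAs and allows repeated eigenvalues. It also yields the consistency of the corrected estimator G-ESPRIT.
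\end{abstract}

\section{Introduction}
\label{sec:intro}

Subspace methods such as MUSIC~\cite{schmidt} and ESPRIT~\cite{roy} locate $K$ sources from the $K$ leading eigenvectors of the sample covariance matrix (SCM) of an array. With $N$ sensors and $T\gg N$ snapshots, these eigenvectors span nearly the true signal subspace, and the error of ESPRIT can be studied by perturbation; see~\cite{ottersten} for a classical analysis and~\cite{huang} for recent non-asymptotic bounds. When $N/T\to c\in(0,\infty)$, the sample subspace stays at a positive angle from the true one~\cite{paul,bgn}. The consequences for MUSIC, and the corrected method G-MUSIC, are treated in~\cite{mestre,vallet}.

The corresponding question for ESPRIT was answered by Wang \emph{et al.}~\cite{wang}. Their main result~\cite[Theorem~2]{wang} gives a deterministic $K\times K$ matrix $\bar\bPhi$ whose eigenvalue angles the ESPRIT estimates follow. The difficulty is that ESPRIT involves the cross terms $\hat\bu_j^\hh\bM\hat\bu_k$ between \emph{different} sample eigenvectors, which depend on arbitrary phases and cannot be read off a single spectral projector. The proof in~\cite{wang} therefore studies products of such terms along cycles of indices. It evaluates them by $m$-fold contour integrals and second-order deterministic equivalents, carries them through a matrix inverse by a cofactor expansion, and concludes with an eigenvalue perturbation theorem for cycle products.

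In this paper we avoid individual sample eigenvectors altogether. The output of ESPRIT is the same in every basis of the sample signal subspace, so we may choose a convenient one. Our contributions are the following.
\begin{enumerate}
\item We construct such a basis, up to a vanishing error, by an explicit formula. In this basis all the terms above, diagonal or not, are computed at once (Theorem~\ref{thm:basis}).
\item We deduce the main theorem of~\cite{wang} (Theorem~\ref{thm:main}). Three of its hypotheses are not needed: that the DoAs be widely or closely spaced, that the signal eigenvalues be distinct, and that $\bar\bPhi$ have distinct eigenvalues. We also prove that $\bar\bPhi$ is uniformly nonsingular; the proof in~\cite{wang} assumes nonsingularity.
\item We obtain the consistency of the G-ESPRIT estimator of~\cite{wang} in the same generality (Proposition~\ref{prop:G}).
\end{enumerate}

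Several ingredients come from earlier work. Splitting the data into a signal block and an independent noise block, and expressing outlying eigenvectors through the resolvent of the noise, is classical for spiked models~\cite{paul,bgn}. Paul~\cite{paul} observed that the noise component of a sample eigenvector has a uniformly distributed direction. The closest result is due to Leeb~\cite[Theorem~3.2]{leeb}, who combined this invariance with the known eigenvector overlaps to compute weighted inner products of sample singular vectors for matrix denoising. His formula is \eqref{eq:forms} below for real data, distinct spikes and positive semidefinite $\bM$, and Step~3 of our proof follows his idea. What we add is the application to ESPRIT and a direct route to the formula, by the standard device of approximate eigenvectors, which needs neither the overlaps nor the locations of the outliers as input. No result on spiked models, and no result of~\cite{wang}, is used in the proofs.

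\textit{Organization of the paper:}
Section~\ref{sec:model} fixes the model and states the tools. Section~\ref{sec:main} states and proves the main theorem, Section~\ref{sec:G} treats G-ESPRIT, and Section~\ref{sec:conclusion} concludes. Two elementary lemmas are proved in the appendix.

\textit{Notation:}
We write $(\cdot)^\hh$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, $\be_k$ for the $k$th coordinate vector, $\succeq$ for the positive semidefinite order, and $\sim$ for equality in law. All quantities are indexed by $T$ and may vary with it, except $K$, $c$, $\tau$ and $\sigma$. The symbols $o(1)$ and $O(1)$ denote scalars or matrices whose norms, almost surely, tend to zero and stay bounded, respectively, as $T\to\infty$.

\section{System Model and Preliminaries}
\label{sec:model}

\subsection{System Model}

We use the model of~\cite{wang}. A uniform linear array observes
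\begin{equation}
\bX=\bA\bS+\bN\in\CC^{N\times T},\qquad \bA=[\ba(\theta_1),\ldots,\ba(\theta_K)],\qquad
\ba(\theta)=N^{-1/2}\big(e^{\imath(j-1)\theta}\big)_{j=1}^N ,
\end{equation}
where $\theta_1,\ldots,\theta_K$ are the DoAs. The noise $\bN$ has i.i.d.\ $\mathcal{CN}(0,\sigma^2)$ entries and is independent of the signals $\bS\in\CC^{K\times T}$. The signals have covariance $\bP$, in the sense that
\begin{equation}\label{eq:source}
\bS\bS^\hh/T=\bP+o(1).
\end{equation}
For i.i.d.\ or stationary ergodic snapshots this is the law of large numbers. It is used implicitly in~\cite{wang}, where $\bS\bS^\hh/T$ is replaced by $\bP$, and it is all we ask of $\bS$. Write
\begin{equation}
\bA\bP\bA^\hh=\sigma^2\bU\bL\bU^\hh,\qquad \bU^\hh\bU=\bI_K,\qquad \bL=\diag(\ell_1,\ldots,\ell_K),\qquad \ell_1\ge\cdots\ge\ell_K .
\end{equation}
ESPRIT uses two subarrays of $n$ consecutive sensors, shifted by an integer $\Delta\ge1$. Let $\bJ_1,\bJ_2\in\mathbb{R}^{n\times N}$ select the rows $p,\ldots,p+n-1$ and $p+\Delta,\ldots,p+\Delta+n-1$, respectively.

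\begin{Assumption}[Proportional growth]\label{ass:growth}
$K$ is fixed, $N/T\to c\in(0,\infty)$ and $n/N\to\tau\in(0,1)$.
\end{Assumption}

\begin{Assumption}[Signals above the threshold]\label{ass:snr}
$\liminf\ell_K>\sqrt c$ and $\limsup\ell_1<\infty$.
\end{Assumption}

The upper bound is automatic for fixed $\bP$, because $\|\bA\|^2\le K$. We discard finitely many $T$ so that $\ell_K>\sqrt c$ throughout. Then $\bA$ has rank $K$, and $\bU=\bA\bGam$ for an invertible matrix $\bGam$.

\subsection{The ESPRIT DoA Estimator}

Let $\hat\lambda_1\ge\cdots\ge\hat\lambda_N$ be the eigenvalues of the SCM $\hat\bC=\bX\bX^\hh/T$. Put $\hat\bLam=\diag(\hat\lambda_1,\ldots,\hat\lambda_K)$, and let the columns of $\hat\bU\in\CC^{N\times K}$ be corresponding orthonormal eigenvectors. For $j=1,2$ define
\begin{equation}
\bPhi_j=\bU^\hh\bJ_1^\hh\bJ_j\bU,\qquad \hat\bPhi_j=\hat\bU^\hh\bJ_1^\hh\bJ_j\hat\bU .
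\end{equation}
The ESPRIT estimates are $\hat\theta_k=\arg(\lambda_k(\hat\bPhi))/\Delta$, where the $\lambda_k(\hat\bPhi)$ are the eigenvalues of $\hat\bPhi=\hat\bPhi_1^{-1}\hat\bPhi_2$. The method rests on the identity $\bJ_2\bA=\bJ_1\bA\bD$ with $\bD=\diag(e^{\imath\Delta\theta_k})$, which gives
\begin{equation}\label{eq:shift}
\bPhi_2=\bPhi_1\,\bGam^{-1}\bD\bGam .
\end{equation}
Thus $\bPhi=\bPhi_1^{-1}\bPhi_2$ has eigenvalues $e^{\imath\Delta\theta_k}$. The inverse exists by the following lemma, a crude discrete form of Tur\'an's inequality for exponential sums (see~\cite{nazarov}). It is proved in the appendix.

\begin{Lemma}[A subarray sees every signal]\label{lem:subarray}
There is $\kappa>0$, depending only on $K$ and $\tau$, such that $\bPhi_1\succeq\kappa\bI_K$ for all large $T$, whatever the DoAs.
\end{Lemma}

\subsection{Two Facts on White Noise}

The only result we quote from RMT concerns pure noise.

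\begin{Theorem}[White Wishart matrices~\cite{mp,silverstein,geman,haagerup}]\label{thm:mp}
Let $\bZ\in\CC^{m\times T}$ have i.i.d.\ $\mathcal{CN}(0,1/T)$ entries, with $m/T\to c\in(0,\infty)$. Almost surely, $\|\bZ\|^2\to E_+=(1+\sqrt c)^2$, and the empirical eigenvalue distribution of $\bZ^\hh\bZ$ converges weakly to a probability measure $\nu$ on $[0,E_+]$. For $x>E_+$, the number $f(x)=\int(x-t)^{-1}\nu(dt)$ is the smaller root of
\begin{equation}\label{eq:mp}
xf^2-(x+1-c)f+1=0 .
\end{equation}
\end{Theorem}

For $\ell>\sqrt c$ put
\begin{equation}\label{eq:rho_g}
\rho(\ell)=(1+\ell)(1+c/\ell),\qquad g(\ell)=\frac{1-c\ell^{-2}}{1+c\ell^{-1}} .
\end{equation}
The function $\rho$ increases from $E_+$ to $\infty$, with $\rho'(\ell)=1-c\ell^{-2}$. At $x=\rho(\ell)$ the roots of \eqref{eq:mp} are $1/(1+\ell)<1/(1+c/\ell)$. This gives the first identity below, and differentiating it in $\ell$ gives the second:
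\begin{equation}\label{eq:f}
(1+\ell)f(\rho(\ell))=1,\qquad -(1+\ell)f'(\rho(\ell))=\frac1{\rho(\ell)g(\ell)} .
\end{equation}
We write $\rho_k=\rho(\ell_k)$, $g_k=g(\ell_k)$, $\bR=\diag(\rho_k)$ and $\bG=\diag(g_k)$. By Assumption~\ref{ass:snr}, the $\rho_k$ stay in a compact subset of $(E_+,\infty)$ and the $g_k$ in a compact subset of $(0,1)$.

The second fact is the concentration of a quadratic form at a uniformly random direction. It is standard, and the appendix gives a fourth-moment proof.

\begin{Lemma}[Isotropy]\label{lem:iso}
Let $\bW\in\CC^{m\times K}$ and $\bM\in\CC^{m\times m}$ be independent, both $O(1)$, with $\liminf m/T>0$. Suppose that $\bO\bW\sim\bW$ for every unitary $\bO$, or that $\bO^\hh\bM\bO\sim\bM$ for every unitary $\bO$. Then
\begin{equation}
\bW^\hh\bM\bW=\frac{\tr\bM}{m}\,\bW^\hh\bW+o(1).
\end{equation}
\end{Lemma}

\section{Inconsistency of ESPRIT for Large Arrays}
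\label{sec:main}

We state the main theorem in Section~\ref{sec:statement}, construct the basis in Section~\ref{sec:basis}, and finish the proof in Section~\ref{sec:proof}.

\subsection{Large-dimensional behavior of ESPRIT}
\label{sec:statement}

\begin{Theorem}[Limit of ESPRIT; cf.~{\cite[Theorem~2]{wang}}]\label{thm:main}
Under Assumptions~\ref{ass:growth} and~\ref{ass:snr}, let $\bar\bPhi=\bar\bPhi_1^{-1}\bar\bPhi_2$, where
\begin{equation}\label{eq:bar}
\bar\bPhi_1=\bG^{1/2}\bPhi_1\bG^{1/2}+\tau(\bI_K-\bG),\qquad \bar\bPhi_2=\bG^{1/2}\bPhi_2\bG^{1/2}.
\end{equation}
List its eigenvalues $\lambda_k(\bar\bPhi)$ by decreasing modulus, and put $\bar\theta_k=\arg(\lambda_k(\bar\bPhi))/\Delta$. Almost surely, $\hat\bPhi$ is well defined for all large $T$, and its eigenvalues can be labeled so that, for $k=1,\ldots,K$,
\begin{equation}\label{eq:main}
\lambda_k(\hat\bPhi)-\lambda_k(\bar\bPhi)\to0\qquad\text{and}\qquad \Delta(\hat\theta_k-\bar\theta_k)\to0\pmod{2\pi}.
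\end{equation}
\end{Theorem}

\begin{Remark}[Labels and angles]
The conventions in \eqref{eq:main} are those of the proof in~\cite{wang}, which matches eigenvalues by a permutation and reads $\Delta(\hat\theta_k-\bar\theta_k)$ as the argument of $\lambda_k(\hat\bPhi)/\lambda_k(\bar\bPhi)$. If the moduli $|\lambda_k(\bar\bPhi)|$ stay apart, the labeling is eventually the one by decreasing modulus. If $\Delta\bar\theta_k$ stays away from $\pm\pi$, the convergence holds for principal values, without reduction modulo $2\pi$.
\end{Remark}

\begin{Remark}[Example: two correlated sources]
The theorem makes the inconsistency explicit in a case considered in~\cite{wang}. Take $\Delta=1$, fixed DoAs $\theta_{1,2}=\phi\pm\beta$ with $0<\beta<\pi/2$, and $\bP=\sigma^2\left[\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right]$ with $b>0$ and $a-b>\sqrt c$. Summing geometric series gives $\bA^\hh\bA\to\bI_2$ and $\bA^\hh\bJ_1^\hh\bJ_1\bA\to\tau\bI_2$. Hence $\ell_{1,2}\to a\pm b$, and we may take $\bU=\bA\bH+o(1)$ with $\bH=2^{-1/2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. With $g_{1,2}$ evaluated at $a\pm b$, the matrix $\bar\bPhi$ tends to $\bG^{1/2}\bH\bD\bH\bG^{1/2}$, of trace $e^{\imath\phi}(g_1+g_2)\cos\beta$ and determinant $e^{2\imath\phi}g_1g_2$. The estimates therefore tend to
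\[
\phi\pm\arccos\min\Big\{1,\ \frac{g_1+g_2}{2\sqrt{g_1g_2}}\cos\beta\Big\}.
\]
Since $g_1>g_2$, these are strictly closer together than the true DoAs.
\end{Remark}

\subsection{An explicit basis of the sample signal subspace}
\label{sec:basis}

\begin{Theorem}[Quadratic forms on the sample signal subspace]\label{thm:basis}
Under Assumptions~\ref{ass:growth} and~\ref{ass:snr}, there is a random unitary $\bOm\in\CC^{K\times K}$ such that $\bOm^\hh\hat\bLam\bOm=\sigma^2\bR+o(1)$ and, for every deterministic $\bM\in\CC^{N\times N}$ of bounded norm,
\begin{equation}\label{eq:forms}
\bOm^\hh\hat\bU^\hh\bM\hat\bU\bOm=\bG^{1/2}\bU^\hh\bM\bU\bG^{1/2}+\frac{\tr\bM}{N}(\bI_K-\bG)+o(1).
\end{equation}
\end{Theorem}

\begin{proof}
Dividing $\bX$ by $\sigma$, we may assume $\sigma=1$. Complete $\bU$ to a deterministic unitary matrix $[\bU,\bU_\perp]$ and write
\[
\bY=\bX/\sqrt T=\bU\bB+\bU_\perp\bZ,\qquad\text{so that}\qquad \hat\bC=\bY\bY^\hh,\quad \bY^\hh\bY=\bB^\hh\bB+\bZ^\hh\bZ .
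\]
Since $\bU_\perp^\hh\bA=\mathbf 0$, the block $\bZ=\bU_\perp^\hh\bN/\sqrt T$ is as in Theorem~\ref{thm:mp}, with $m=N-K$. It is independent of $\bB=\bS_0+\bN_0$, where $\bS_0=\bU^\hh\bA\bS/\sqrt T$ and $\bN_0=\bU^\hh\bN/\sqrt T$. By \eqref{eq:source}, $\bS_0\bS_0^\hh=\bL+o(1)$. The entries of $\bN_0\bN_0^\hh-\bI_K$ have fourth moments $O(T^{-2})$, and each entry of $\bS_0\bN_0^\hh$ is the norm of a row of $\bS_0$ times a $\mathcal{CN}(0,1/T)$ variable. By the Borel--Cantelli lemma,
\begin{equation}\label{eq:BB}
\bB\bB^\hh=\bI_K+\bL+o(1).
\end{equation}
In particular $\bB$, $\bZ$ and $\bY$ are $O(1)$.

\smallskip
\emph{Step 1: approximate eigenvectors.} Define
\begin{equation}\label{eq:basis}
\bQ_k=(\rho_k\bI_T-\bZ^\hh\bZ)^{-1},\qquad \bv_k=\bQ_k\bB^\hh\be_k,\qquad \bV=[\bv_1,\ldots,\bv_K],\qquad \tilde\bU=\bY\bV\bG^{1/2}.
\end{equation}
The matrix $\tilde\bU$ will be our basis. The inverses exist with probability one, and they are $O(1)$ because $\|\bZ\|^2\to E_+<\liminf\rho_k$. The functions $t\mapsto(\rho_k-t)^{-1}$ and their squares are uniformly Lipschitz on a neighborhood of $[0,E_+]$, so Theorem~\ref{thm:mp} gives
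\[
\tfrac1T\tr\bQ_k=f(\rho_k)+o(1),\qquad \tfrac1T\tr\bQ_k^2=-f'(\rho_k)+o(1).
\]
The matrices $\bQ_k$ and $\bQ_j\bQ_k$ are independent of $\bB$. Their laws are invariant under unitary conjugation, since $\bZ\bO\sim\bZ$. Lemma~\ref{lem:iso} with $\bW=\bB^\hh$, together with \eqref{eq:BB}, yields
\[
\bB\bv_k=f(\rho_k)(1+\ell_k)\be_k+o(1),\qquad \bv_j^\hh\bv_k=\tfrac1T\tr(\bQ_j\bQ_k)\,(1+\ell_k)\,\delta_{jk}+o(1).
\]
By \eqref{eq:f}, this says
\begin{equation}\label{eq:BV}
\bB\bV=\bI_K+o(1),\qquad \bV^\hh\bV=(\bR\bG)^{-1}+o(1).
\end{equation}
The definition of $\bv_k$ gives $\bZ^\hh\bZ\bV=\bV\bR-\bB^\hh$. Hence $\bY^\hh\bY\bV=\bV\bR+\bB^\hh(\bB\bV-\bI_K)=\bV\bR+o(1)$. Multiply on the right by $\bG^{1/2}$, and on the left first by $\bY$ and then by $\bG^{1/2}\bV^\hh$, to get
\begin{equation}\label{eq:quasi}
\hat\bC\tilde\bU=\tilde\bU\bR+o(1),\qquad \tilde\bU^\hh\tilde\bU=\bI_K+o(1).
\end{equation}

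\smallskip
\emph{Step 2: they span the sample signal subspace.} The range of $\bU_\perp$ has codimension $K$, so the Courant--Fischer theorem gives $\hat\lambda_{K+1}\le\|\bU_\perp^\hh\hat\bC\bU_\perp\|=\|\bZ\|^2$. The projector $\bPi=\bI_N-\hat\bU\hat\bU^\hh$ commutes with $\hat\bC$, and the eigenvalues of $\hat\bC$ on its range are at most $\hat\lambda_{K+1}$. Therefore the $k$th column $\tilde\bu_k$ of $\tilde\bU$ satisfies
\[
(\rho_k-\|\bZ\|^2)\,\|\bPi\tilde\bu_k\|\le\|(\hat\bC-\rho_k\bI_N)\tilde\bu_k\|=o(1).
\]
Thus $\tilde\bU=\hat\bU(\hat\bU^\hh\tilde\bU)+o(1)$. By \eqref{eq:quasi}, the singular values of $\hat\bU^\hh\tilde\bU$ tend to $1$. Let $\bOm$ be the unitary factor in its polar decomposition. Then
\begin{equation}\label{eq:span}
\hat\bU\bOm=\tilde\bU+o(1),
\end{equation}
and so $\bOm^\hh\hat\bLam\bOm=\tilde\bU^\hh\hat\bC\tilde\bU+o(1)=\bR+o(1)$.

\smallskip
\emph{Step 3: their noise component is isotropic.} Put $\bW=\bZ\bV\bG^{1/2}$. By \eqref{eq:BV} and \eqref{eq:quasi},
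\begin{equation}\label{eq:split}
\tilde\bU=\bU\bG^{1/2}+\bU_\perp\bW+o(1),\qquad \bW^\hh\bW=\bI_K-\bG+o(1).
\end{equation}
The matrix $\bV$ is a function of $(\bB,\bZ^\hh\bZ)$. For unitary $\bO$, replacing $\bZ$ by $\bO\bZ$ thus turns $\bW$ into $\bO\bW$, and it does not change the law of $(\bB,\bZ)$. Hence $\bO\bW\sim\bW$, and Lemma~\ref{lem:iso} applies to $\bW$ and any bounded deterministic matrix. For $\bU_\perp^\hh\bM\bU_\perp$, whose trace is $\tr\bM+O(1)$, it gives
\[
\bW^\hh\bU_\perp^\hh\bM\bU_\perp\bW=\frac{\tr\bM}{N}(\bI_K-\bG)+o(1).
\]
For $\bF\bF^\hh$, where $\bF=\bU_\perp^\hh\bM\bU$ or $\bF=\bU_\perp^\hh\bM^\hh\bU$, the trace is at most $K\|\bM\|^2$, and it gives $\|\bF^\hh\bW\|^2=o(1)$. So both cross terms vanish when $\tilde\bU^\hh\bM\tilde\bU$ is expanded using \eqref{eq:split}. With \eqref{eq:span}, this proves \eqref{eq:forms}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
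\label{sec:proof}

The matrices $\bJ_1^\hh\bJ_1$ and $\bJ_1^\hh\bJ_2$ have norm $1$. Their traces are $n$ and $0$, the latter because $\Delta\ge1$. Theorem~\ref{thm:basis} therefore gives
\begin{equation}\label{eq:Phi_j}
\bOm^\hh\hat\bPhi_j\bOm=\bar\bPhi_j+o(1),\qquad j=1,2 .
\end{equation}
Since $\bI_K\succeq\bar\bPhi_1\succeq\tau(\bI_K-\bG)$, the matrices $\bar\bPhi_1^{-1}$ and $\bar\bPhi$ are bounded. Hence $\hat\bPhi_1$ is eventually invertible and
\[
\bOm^\hh\hat\bPhi\bOm=\bar\bPhi+o(1).
\]
The unordered $K$-tuple of eigenvalues depends continuously on a matrix~\cite{horn}, and so uniformly continuously on bounded sets. This proves the first limit in \eqref{eq:main}.

For the angles, \eqref{eq:shift} gives $|\det\bPhi_2|=\det\bPhi_1$. By Lemma~\ref{lem:subarray},
\[
|\det\bar\bPhi|=\frac{\det\bG\,\det\bPhi_1}{\det\bar\bPhi_1}\ge\kappa^K\det\bG .
\]
The eigenvalues of $\bar\bPhi$ are bounded and their product is bounded away from zero, so each of them is bounded away from zero. Consequently $\lambda_k(\hat\bPhi)/\lambda_k(\bar\bPhi)\to1$, and taking arguments proves the second limit. \hfill$\square$

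\section{Consistent DoA Estimation with G-ESPRIT}
\label{sec:G}

The G-ESPRIT estimator of~\cite{wang} inverts \eqref{eq:bar}. Let $\hat\sigma^2=(N-K)^{-1}\sum_{i>K}\hat\lambda_i$. With $N/T$ in place of $c$ in \eqref{eq:rho_g}, let $\hat\ell_k$ be the larger solution of $\rho(\ell)=\hat\lambda_k/\hat\sigma^2$, and put $\hat\bG=\diag(g(\hat\ell_k))$. Define
\[
\hat\bPhi_1^G=\hat\bG^{-1/2}(\hat\bPhi_1-\tau\bI_K)\hat\bG^{-1/2}+\tau\bI_K,\qquad
\hat\bPhi_2^G=\hat\bG^{-1/2}\hat\bPhi_2\hat\bG^{-1/2}.
\]
The estimates are $\hat\theta_k^G=\arg(\lambda_k(\hat\bPhi^G))/\Delta$, where $\hat\bPhi^G=(\hat\bPhi_1^G)^{-1}\hat\bPhi_2^G$.

\begin{Proposition}[Consistency of G-ESPRIT; cf.~{\cite[Proposition~1]{wang}}]\label{prop:G}
Under Assumptions~\ref{ass:growth} and~\ref{ass:snr}, almost surely, the estimates are well defined for all large $T$ and can be labeled so that $\Delta(\hat\theta_k^G-\theta_k)\to0\pmod{2\pi}$ for every $k$.
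\end{Proposition}

\begin{proof}
Take $\sigma=1$ again. Theorem~\ref{thm:basis} and Weyl's inequality give $\hat\bLam=\bR+o(1)$. Also $\tr\hat\bC/N=\tr(\bZ^\hh\bZ)/N+o(1)\to1$, by the fourth-moment bound used for \eqref{eq:BB}. Hence $\hat\sigma^2\to1$ and, by continuity, $\hat\bG=\bG+o(1)$.

Next, $\bOm^\hh\bR\bOm=\bR+o(1)$ means that $(\rho_j-\rho_k)\Omega_{jk}\to0$ for all $j,k$. On the compact range of the $\rho_k$, the number $g_k^{-1/2}$ is a Lipschitz function of $\rho_k$. So $(g_j^{-1/2}-g_k^{-1/2})\Omega_{jk}\to0$, and $\bOm^\hh\hat\bG^{-1/2}\bOm=\bG^{-1/2}+o(1)$. With \eqref{eq:bar} and \eqref{eq:Phi_j}, this gives $\bOm^\hh\hat\bPhi_j^G\bOm=\bPhi_j+o(1)$. By Lemma~\ref{lem:subarray}, $\bPhi_1^{-1}$ and $\bPhi$ are bounded, so $\bOm^\hh\hat\bPhi^G\bOm=\bPhi+o(1)$. The eigenvalues of $\bPhi$ are $e^{\imath\Delta\theta_k}$, and we conclude as in Section~\ref{sec:proof}.
\end{proof}

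In particular, if $\liminf\Delta/N>0$ and $\limsup|\Delta\theta_k|<\pi$, then $N(\hat\theta_k^G-\theta_k)\to0$ almost surely. This is the $N$-consistency of~\cite[Corollary~1]{wang}.

\section{Conclusion}
\label{sec:conclusion}

The large-dimensional limit of ESPRIT follows from the decomposition \eqref{eq:split}: in a suitable basis, the sample signal subspace is the true one shrunk by $\bG^{1/2}$, plus isotropic noise with Gram matrix $\bI_K-\bG$. The noise contributes only through a trace. It adds $\tau(\bI_K-\bG)$ to $\bar\bPhi_1$ and nothing to $\bar\bPhi_2$, because the shift $\bJ_1^\hh\bJ_2$ is traceless. The argument uses the unitary invariance of the Gaussian noise assumed in~\cite{wang}. We have not treated other noise laws, or the fluctuations of the estimates.

\appendix[Proofs of the Technical Lemmas]

\begin{proof}[Proof of Lemma~\ref{lem:subarray}]
We must show that $\|\bJ_1\bx\|^2\ge\kappa\|\bx\|^2$ for every $\bx$ in the range of $\bA$. The entries of $\bx$ have the form $x_j=\sum_k\alpha_ke^{\imath j\theta_k}$, and this formula defines $x_j$ for all $j\in\mathbb{Z}$. Let $d=\lfloor n/K\rfloor$, and cut the sequence into blocks $\by_s=(x_{p+sd},\ldots,x_{p+sd+d-1})$, $s\in\mathbb{Z}$. Each coordinate of $\by_s$ is a linear combination of the geometric sequences $s\mapsto e^{\imath sd\theta_k}$. Therefore
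\[
\sum_{r=0}^Kb_r\by_{s+r}=\mathbf 0\quad\text{for all }s,\qquad\text{where}\quad \sum_{r=0}^Kb_rz^r=\prod_{k=1}^K(z-e^{\imath d\theta_k}).
\]
Here $|b_0|=|b_K|=1$ and $\sum_r|b_r|\le2^K$. So the norm of a block is at most $2^K$ times the largest norm among the $K$ blocks before it, and the same holds with the $K$ blocks after it. The blocks $\by_0,\ldots,\by_{K-1}$ lie in the first subarray and have norm at most $\|\bJ_1\bx\|$. By induction in both directions, $\|\by_s\|\le2^{K|s|}\|\bJ_1\bx\|$.

Let $q=\lceil K/\tau\rceil+1$. For large $T$ we have $N/d\le q$, so the blocks with $|s|\le q$ cover the indices $1,\ldots,N$. Hence $\|\bx\|^2\le(2q+1)4^{Kq}\|\bJ_1\bx\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
By linearity we may assume that $\bM$ is Hermitian and, after subtracting $(\tr\bM/m)\bI_m$, traceless. By polarization it then suffices to show $\bw^\hh\bM\bw\to0$ for $\bw=\bW\ba$ and each fixed $\ba\in\CC^K$. Put $r=\bw^\hh\bM\bw/(\|\bw\|^2\|\bM\|)$, with $0/0=0$. Under either hypothesis, the law of $r$ does not change when $\bw$ is replaced by $\bO\bw$, with $\bO$ an independent Haar unitary matrix.

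Condition on $\bw\ne\mathbf 0$ and on $\bM$, whose eigenvalues we call $\mu_i$. The vector $\bxi=\bO\bw/\|\bw\|$ is uniform on the unit sphere. It can be realized as $\bz/\|\bz\|$ with $\bz\sim\mathcal{CN}(\mathbf 0,\bI_m)$, and then $\|\bz\|$ is independent of $\bxi$. The variables $|z_i|^2-1$ are independent and centered, with second moment $1$ and fourth moment $9$. Using $\sum_i\mu_i=0$ and $\EE\|\bz\|^8\ge m^4$,
\[
\EE\big[(\bxi^\hh\bM\bxi)^4\big]=\frac{\EE\big[\big(\sum_i\mu_i(|z_i|^2-1)\big)^4\big]}{\EE\|\bz\|^8}\le\frac{9\big(\sum_i\mu_i^2\big)^2}{m^4}\le\frac{9\|\bM\|^4}{m^2}.
\]
Thus $\EE[r^4]\le9/m^2$, which is summable in $T$, and $r\to0$ almost surely. Since $\bw$ and $\bM$ are $O(1)$, the lemma follows.
\end{proof}

\end{document}
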